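# A Short Proof of the Second Order Statistics of the Decentralized Eigendecomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suleiman, Pesavento and Zoubir determined the second order statistics of the eigenvectors that the decentralized power method computes with finitely many consensus iterations. We give a short, self-contained proof of their theorem. To first order, the eigenvector error is a constant plus a linear combination of mutually orthogonal random variables, and both of their formulas can be read off from this expansion. No Wishart moments, Gaussian fourth-moment formula or results on centralized sample eigenvectors are used. The argument also bounds the terms that the original derivation discards, allows repeated noise eigenvalues, and corrects a transposition in the second formula.

**keywords:** decentralized eigendecomposition, power method, averaging consensus, second order statistics, orthogonal expansion.

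## 1. Introduction

In a sensor network without a fusion center, no node holds enough data to form the sample covariance matrix. Its eigenvectors can still be estimated, because a power iteration couples the nodes only through inner products. An averaging consensus (AC) protocol [13] approximates these by exchanges between neighbors. The resulting algorithm is the decentralized power method (d-PM) of [10]. Its accuracy is limited both by the number of samples and by the number of AC iterations.

For centralized processing, the effect of a finite sample is classical, see [2], [4, Sec. 9.2] and [7]. In [11, Theorem 3], Suleiman, Pesavento and Zoubir show that stopping the AC protocol early adds a single outer product to each of the centralized second order expressions. Their derivation first identifies the matrix on which the d-PM operates, using a block diagonal data matrix, the spectral expansion of the consensus weights and Hadamard product identities. It then linearizes the eigenvalue equation formally and quotes from [4] the two fourth order expectations that remain. Later studies of decentralized power iterations, such as [1, 6], concern convergence rates, and we know of no other proof of this theorem.

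The contribution of this paper is a proof made of three elementary observations. An exchange of two sums identifies the matrix. One scalar identity gives the linearization together with its remainder. One orthogonality relation gives both second order formulas, and so replaces the results quoted from [4]. Beyond basic linear algebra and probability, we use only Weyl's inequality.

The matrix and the linearized error were found in [11] and are derived again here. The tools are also known. Working in the eigenbasis of the true covariance matrix goes back at least to [2], and moment computations with independent principal components appear, for example, in [12]. The scalar identity is standard in perturbation theory, see [9, Lemma 3.1]. The observation that a quadratic remainder bound is automatic for large perturbations is used in [8, Lemma 1], where small perturbations are handled by contour integrals.

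Sections 2 and 3 describe the data and the algorithm. Section 4 states the results and relates them to the formulation in [11]. The two appendices contain the proofs.

We write $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ for transpose, conjugate and conjugate transpose, $\odot$ for the entrywise product, $\mathbf 1_M$ for the vector of $M$ ones, and $\delta_{l,m}$ for the Kronecker delta. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Constants in $O(\cdot)$ depend only on the number of nodes and the distribution of one measurement vector. They do not depend on the sample size, the number of AC iterations or the realization.

## 2. Measurement Model

Let $M$ sensors be divided among $K\ge2$ nodes. The $M\times K$ matrix $T$ has $[T]_{i,k}=1$ if node $k$ owns sensor $i$, and zeros elsewhere. At time $t$, node $k$ observes the block $z_k(t)$ of a zero-mean vector $z(t)\in\mathbb C^M$. The vectors $z(1),\dots,z(N)$ are independent and identically distributed. We set

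$$
R=\mathbb E[z(t)z^H(t)],\qquad \hat R=\frac1N\sum_{t=1}^N z(t)z^H(t),\qquad \delta R=\hat R-R .
$$

Let $u_1,\dots,u_M$ be orthonormal eigenvectors of $R$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_M\ge0$. The first $L$ eigenvectors are to be estimated, and their eigenvalues are assumed to be simple. The setting of [11, Theorem 3] is $L=M$. Define

$$
\gamma=\min_{l\le L,\ i\ne l}|\lambda_l-\lambda_i|>0,\qquad
B_l=\sum_{i\ne l}\frac{u_iu_i^H}{\lambda_i-\lambda_l}\quad(l\le L).
$$

The centralized results quoted in [11] concern Gaussian data, and the array model there is circular complex Gaussian. We need only the following property of that model. The principal components $y_i(t)=u_i^Hz(t)$ satisfy

$$
y_1(t),\dots,y_M(t)\ \text{are independent},\qquad
\mathbb E[y_i]=\mathbb E[y_i^2]=0,\qquad \mathbb E[|y_i|^8]<\infty. \tag{1}
$$

We assume (1) throughout. By definition, $\mathbb E[|y_i|^2]=\lambda_i$.

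## 3. Averaging Consensus and the Decentralized Power Method

### 3.1. Averaging Consensus

One AC iteration multiplies the vector of the $K$ node values by a weighting matrix $W$. As in the analysis of [11], this matrix is real and has an orthonormal eigendecomposition

$$
W=\sum_{k=1}^K\alpha_k\beta_k\beta_k^T,\qquad \alpha_1=1,\qquad \beta_1=\frac{\mathbf 1_K}{\sqrt K},\qquad \rho=\max_{k\ge2}|\alpha_k|<1,
$$

with real $\alpha_k$ and $\beta_k$. After $P$ iterations, node $k$ estimates a sum $\sum_j c_j$ by $K\sum_j[W^P]_{k,j}c_j$. The departure from exact summation is described at the sensor level by

$$
D=KTW^PT^T-\mathbf 1_M\mathbf 1_M^T=K\sum_{k=2}^K\alpha_k^P(T\beta_k)(T\beta_k)^T .
$$

Every entry of $D$ is an entry of $KW^P-\mathbf 1_K\mathbf 1_K^T$, whose spectral norm is $K\rho^P$. Hence, for every $M\times M$ matrix $X$,

$$
\|D\odot X\|\le K\rho^P\|X\|. \tag{2}
$$

We also define

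$$
h_l=(D\odot R)\,u_l=K\sum_{k=2}^K\alpha_k^P\,\mathrm{diag}[T\beta_k]\,R\,\mathrm{diag}[T\beta_k]\,u_l .
$$

The two matrices applied to $u_l$ agree entry by entry. The second form serves only to identify $h_l$ with the vector $h_l(P)$ of [11].

### 3.2. The Decentralized Power Method

The d-PM computes its estimates $\tilde u_1,\dots,\tilde u_L$ in turn. Node $k$ stores the block $v_k$ of the current iterate $v$. For each $t$, the network estimates $z^H(t)v=\sum_jz_j^H(t)v_j$ with $P$ AC iterations, and node $k$ forms

$$
v_k'=\frac1N\sum_{t=1}^N z_k(t)\,K\sum_{j=1}^K[W^P]_{k,j}\,z_j^H(t)v_j . \tag{3}
$$

When the $l$th eigenvector is sought, the next iterate is $v'-\sum_{i<l}\tilde u_i\tilde u_i^Hv'$. The last iterate is normalized to give $\tilde u_l$. Each initial vector is drawn from a density on $\mathbb C^M$, independently of the data.

## 4. Performance Analysis of the Decentralized Power Method

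### 4.1. Assumptions

Following [11], we retain the consensus error in (3) and neglect the other numerical errors.

- **A1:** The inner products used for projection and normalization are exact.
- **A2:** The power iteration is run to its limit, so $\tilde u_l$ is the limit, up to phase, of the normalized iterates.

If this limit does not exist for some realization, $\tilde u_l$ may be any measurably chosen unit vector orthogonal to the earlier outputs. The results hold for every such choice.

Eigenvector statistics require a phase convention [5]. We take $u_l^H\tilde u_l\ge0$ and write $\delta\tilde u_l=\tilde u_l-u_l$.

### 4.2. Error Expressions

Exchanging the two sums in (3) gives $v_k'=\sum_jK[W^P]_{k,j}\hat R_{k,j}v_j$, where $\hat R_{k,j}$ is the $(k,j)$th block of $\hat R$. In other words,

$$
v'=\tilde Rv,\qquad \tilde R=\hat R+D\odot\hat R. \tag{4}
$$

Under A1, the d-PM is therefore the ordinary power method for the Hermitian matrix $\tilde R$.

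We expand its error in the off-diagonal entries of $\hat R$ in the true eigenbasis,

$$
x_{i,l}=u_i^H\hat Ru_l=\frac1N\sum_{t=1}^Ny_i(t)y_l^*(t),\qquad i\ne l .
$$

Since $u_i^HRu_l=0$ for $i\neq l$, the linearized error of [11] can be written as

$$
a_l:=-B_l(\delta R\,u_l+h_l)=\sum_{i\ne l}\frac{x_{i,l}}{\lambda_l-\lambda_i}\,u_i-B_lh_l . \tag{5}
$$

The first theorem justifies this linearization.

**Theorem 1.** *Let $s=\|\delta R\|+\rho^P$. Under A1 and A2, almost surely, for every $l\le L$,*

$$
a_l=O(s),\qquad \delta\tilde u_l=a_l+O(s^2).
$$

*Proof.* The proof is given in Appendix A. ∎

No smallness of $s$ is required, so expectations can be taken directly. This leads to the main theorem.

**Theorem 2.** *Let $\varepsilon=N^{-1/2}+\rho^P$. Under A1 and A2, for all $N,P\ge1$ and $l,m\le L$,*

$$
\mathbb E[\delta\tilde u_l\,\delta\tilde u_m^H]
=\delta_{l,m}\frac{\lambda_l}{N}\sum_{i\ne l}\frac{\lambda_i}{(\lambda_l-\lambda_i)^2}\,u_iu_i^H
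+B_lh_lh_m^HB_m^H+O(\varepsilon^3) \tag{6}
$$

*and*

$$
\mathbb E[\delta\tilde u_l\,\delta\tilde u_m^T]
=(\delta_{l,m}-1)\frac{\lambda_l\lambda_m}{N(\lambda_l-\lambda_m)^2}\,u_mu_l^T
+B_lh_lh_m^TB_m^T+O(\varepsilon^3), \tag{7}
$$

*where the first term of (7) is read as zero for $l=m$. With $a_l,a_m$ in place of $\delta\tilde u_l,\delta\tilde u_m$, both formulas hold exactly, without remainder.*

*Proof.* The proof is given in Appendix B. ∎

This is [11, Theorem 3], with three points made precise.

First, [11] identifies $\delta\tilde u_l$ with $a_l$ and displays no remainder, so its assertion corresponds to the last sentence of Theorem 2. For the true error a remainder is unavoidable. Indeed, $u_l^H\delta\tilde u_l=-\frac12\|\delta\tilde u_l\|^2$. Multiplying (6), with $m=l$, by $u_l^H$ and $u_l$ thus gives $\frac14\mathbb E[\|\delta\tilde u_l\|^4]$ on the left, while both explicit terms on the right vanish.

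Second, [11] prints $u_lu_m^T$ where (7) has $u_mu_l^T$. The printed order cannot hold for $l\ne m$ and $\lambda_l\lambda_m>0$, because $u_l^Ha_l=0$ forces $u_l^H\mathbb E[a_la_m^T]=0$. The ESPRIT analysis in [11] is unaffected by this transposition, since it sums these terms with weights symmetric in $l$ and $m$.

Third, a distributional hypothesis such as (1), implicit in [11], is needed. Multiplying each $z(t)$ by an independent copy of a real scalar $g$ with $\mathbb E[g^2]=1$ preserves $R$, but multiplies the terms in $1/N$ by $\mathbb E[g^4]$.

The inconsistency noted in [11] follows directly from (4). For fixed $P$ and $N\to\infty$, we have $\tilde R\to R+D\odot R$ in probability. If a unit eigenvector $v$ of $\tilde R$ tends to $u_l$ in probability, then $(I-vv^H)\tilde Rv=0$ gives $(I-u_lu_l^H)h_l=0$ in the limit. Hence no eigenvector of $\tilde R$ is consistent for $u_l$ when $B_lh_l\ne0$.

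## 5. Conclusions

The second order statistics of the d-PM follow from the fact that (5) is an orthogonal expansion. The sampling error lies along the zero-mean variables $x_{i,l}$ and the consensus error is the constant term, which explains why their contributions add. The resulting expressions are exact for the linearized error and accurate to $O\big((N^{-1/2}+\rho^P)^3\big)$ for the true error. Only the eigenvalues of the estimated eigenvectors must be simple, so array models with a repeated noise eigenvalue are covered.

## A. Proof of Theorem 1

By (4),

$$
\Delta:=\tilde R-R=\delta R+D\odot R+D\odot\delta R .
$$

By (2), all three terms are $O(s)$ and the last is also $O(s^2)$. Hence

$$
\Delta=O(s),\qquad a_l=O(s),\qquad -B_l\Delta u_l=a_l+O(s^2). \tag{8}
$$

If $\|\Delta\|\ge\gamma/2$, then $s$ is bounded below by a positive constant, and $\|\delta\tilde u_l-a_l\|\le2+O(s)=O(s^2)$. We may therefore assume $\|\Delta\|<\gamma/2$.

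Weyl's inequality [3, Corollary III.2.6] states that corresponding ordered eigenvalues of two Hermitian matrices differ by at most the spectral norm of their difference. The eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_M$ of $\tilde R$ thus satisfy $|\tilde\lambda_i-\lambda_i|\le\|\Delta\|$. In particular, for $l\le L$ and $i>l$,

$$
|\tilde\lambda_i|<\lambda_i+\gamma/2\le\lambda_l-\gamma/2<\tilde\lambda_l .
$$

Once the first $l-1$ eigenvectors of $\tilde R$ are projected out, the $q$th iterate has coordinates $c_i\tilde\lambda_i^q$, $i\ge l$, in an eigenbasis of $\tilde R$. Almost surely $c_l\ne0$, so the $l$th coordinate dominates. Successively for $l=1,\dots,L$, we obtain $(R+\Delta)\tilde u_l=\tilde\lambda_l\tilde u_l$. (For $l=M$, orthogonality to the earlier outputs already forces this.)

Multiplying by $u_i^H$ gives the exact identity

$$
u_i^H\tilde u_l=\frac{u_i^H\Delta\,\tilde u_l}{\tilde\lambda_l-\lambda_i},\qquad i\ne l. \tag{9}
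$$

The denominator exceeds $\gamma/2$ in modulus, so these coordinates are $O(s)$. The remaining coordinate $c=u_l^H\tilde u_l$ lies in $[0,1]$, and therefore

$$
0\le1-c\le1-c^2=\sum_{i\ne l}|u_i^H\tilde u_l|^2=O(s^2).
$$

Thus $\tilde u_l=u_l+O(s)$. Since also $\tilde\lambda_l=\lambda_l+O(s)$ and $\Delta=O(s)$, replacing $\tilde u_l$ by $u_l$ and $\tilde\lambda_l$ by $\lambda_l$ on the right of (9) changes it by $O(s^2)$. Collecting the coordinates yields

$$
\delta\tilde u_l=\sum_{i\ne l}\frac{u_i^H\Delta\,u_l}{\lambda_l-\lambda_i}\,u_i+O(s^2)=-B_l\Delta u_l+O(s^2),
$$

and (8) completes the proof. ∎

## B. Proof of Theorem 2

For any indices $i\ne l$ and $j\ne m$ in $\{1,\dots,M\}$, we claim that

$$
\mathbb E[x_{i,l}]=0,\qquad
\mathbb E[x_{i,l}\,x_{j,m}^*]=\frac1N\,\mathbb E[y_i\,y_l^*\,y_j^*\,y_m]=\frac{\lambda_i\lambda_l}{N}\,\delta_{i,j}\,\delta_{l,m}. \tag{10}
$$

The first two equalities hold because $\mathbb E[y_iy_l^*]=0$ and different samples are independent. For the last, factor the expectation using (1). If $i\ne j$, then $y_i$ occurs only unconjugated and contributes the factor $\mathbb E[y_i]$ or $\mathbb E[y_i^2]$, which is zero. If $l\ne m$, then $y_l$ occurs only conjugated, with the same result. Otherwise the expectation is $\mathbb E[|y_i|^2]\,\mathbb E[|y_l|^2]=\lambda_i\lambda_l$.

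Now insert (5) into $\mathbb E[a_la_m^H]$ and $\mathbb E[a_la_m^T]$. The constant terms give the outer products containing $h_l$ and $h_m$, and the mixed terms have mean zero. What remains is, respectively,

$$
\sum_{i\ne l}\sum_{j\ne m}\frac{\mathbb E[x_{i,l}\,x_{j,m}^*]\;u_iu_j^H}{(\lambda_l-\lambda_i)(\lambda_m-\lambda_j)}
\qquad\text{and}\qquad
\sum_{i\ne l}\sum_{j\ne m}\frac{\mathbb E[x_{i,l}\,x_{m,j}^*]\;u_iu_j^T}{(\lambda_l-\lambda_i)(\lambda_m-\lambda_j)},
$$

where the second sum uses $x_{j,m}=x_{m,j}^*$. By (10), the first sum vanishes unless $l=m$, and then keeps the terms with $i=j$. The second keeps only the term $(i,j)=(m,l)$, which is present exactly when $l\ne m$. These are the first terms of (6) and (7), so both formulas hold exactly for $a_l,a_m$.

It remains to pass to the true errors. By Theorem 1, this changes either expectation by $O(\mathbb E[s^3]+\mathbb E[s^4])$. Each entry of $\delta R$ has the form $N^{-1}\sum_t\xi_t$, where the $\xi_t$ are independent and identically distributed with mean zero, and $\mathbb E[|\xi_1|^4]<\infty$ by (1). In the expansion of $\mathbb E[|\sum_t\xi_t|^4]$, a term vanishes whenever some time index occurs only once. At most $3N^2$ terms remain, each bounded in modulus by $\mathbb E[|\xi_1|^4]$. Hence $\mathbb E[\|\delta R\|^4]=O(N^{-2})$, and

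$$
\mathbb E[s^4]=O(\varepsilon^4),\qquad \mathbb E[s^3]\le\mathbb E[s^4]^{3/4}=O(\varepsilon^3).
$$

Since $\varepsilon\le2$, the change is $O(\varepsilon^3)$. ∎
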